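# How Long Can a Model-Free Learner Stay Safe? A Cubic Law for Intersample Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Sivaranjani guarantee intersample safety in reinforcement learning (RL) whenever the normalized sampling rate $\nu=\mu/(M\delta)$ exceeds one. Here $\delta$ is the sampling period, $\mu$ is the attainable barrier margin, and $M$ bounds the variation of the barrier expression. Their guarantee needs a lower bound on that expression at every state. We study what is achievable when the expression is known only at the initial state. We assume control-affine dynamics with $m$ inputs in a convex body, one first-order barrier condition, exact state samples, and a two-sided variation bound for all inputs. For box actuators, $\nu\ge120m$ gives safety for all time, and order $m$ is necessary. For general actuator sets, the best worst-case mean time to a violation obeys a cubic law. Its logarithm is at least of order $(\nu/(m\log 2m))^3$ once $\nu\ge Cm\log 2m$. For large $m$, there is a polytope on which it is $O((\nu/m)^3\log m)$ throughout $m\le\nu\le cm^{3/2}/\sqrt{\log m}$. A rate of order $m^{3/2}$ gives safety for all time on every convex body. The impossibility results assume a class-$\mathcal K$ function of at least linear growth, and cover randomized and event-triggered learners with dwell time $\delta$.

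## I. Introduction

A learning controller acts at sampling instants, while its constraints apply continuously. Control barrier functions (CBFs) [2] handle this through a margin that covers the drift of the barrier expression during a hold [3]. Building on truncated policies [4], Sharma and Sivaranjani [1] bring this margin into policy gradient methods. Their safe control sets are feasible when $\delta<\mu/M$, however many inputs there are, and safety then lasts forever. Their gradient estimator is model-free, but their safe control sets are computed from a known lower bound on the barrier expression. We ask how much of the guarantee survives without that bound.

Several methods reduce the model knowledge needed for safety. They use recorded data [5], sign information on the input gain [6], [7], or data collected during the run [8]–[10]. Two are closest to our setting. Ornik, Israel, and Topcu [8] repeatedly identify local dynamics through small coordinate probes in a box. Capone et al. [9] prove high-probability safety under sufficiently fast sampling for dynamics in a reproducing kernel Hilbert space. Both give sufficient conditions. On the negative side, [7] shows that the current state alone does not suffice for safety, and [11], [12] quantify the limits of feedback for stabilizing scalar nonparametric plants.

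A separate literature concerns estimation from linear measurements. The advantage of randomization is a classical subject there [13], [14], and uniform errors can be amplified by the square root of the dimension [15]. Both effects appear below. We know of no earlier result that determines how the safe lifetime of an unknown multi-input plant grows with the sampling rate.

Under the assumptions of Sections II and III, we make three contributions.

- First, we bound the lifetime of every learner. A rate $\nu$ of order $m$ is always necessary for permanent safety. On a suitable polytope, the mean lifetime is at most $\exp(O((\nu/m)^3\log m))$ for $m\le\nu\le cm^{3/2}/\sqrt{\log m}$. Event-triggered updates, proposed as future work in [1], obey the same bounds if their dwell time is $\delta$.
- Second, we construct safe control sets that are maintained using only inputs from those sets. Half of all updates remain available to a truncated RL policy.
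- Third, we show that these sets attain the limits. The bounds match up to a constant in the rate for boxes, and up to one factor $\log m$ in the exponent for the hard polytope. Up to logarithmic factors, no convex body is worse than this polytope.

### Organization

Section II defines the safe lifetime, and Section III bounds it from above. Section IV constructs the learners, and Section V combines the results. The Appendix contains all proofs.

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. A convex body is a compact convex set with nonempty interior. For such a set $U$, let $|b|_U:=\max_{u\in U}|\langle b,u\rangle|$. The positive constants $c,C,m_0$ are absolute and may change between occurrences. A subscript $A$ allows dependence on $A$. We put $d:=m+1$ and $\bar m:=2m+1$. All selections are taken measurable.

## II. Problem Formulation

### A. System and Safety

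Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U,$$
where $f,g$ are locally Lipschitz and $U\subset\mathbb R^m$ is a convex body. The input $u_k$ is held on $[t_k,t_{k+1})$, where $t_k=k\delta$, and $x_k:=x(t_k)$. Let $x(s;x,u)$ be the solution from $x$ under the constant input $u$.

The safe set is $\mathcal S=\{h\ge0\}$ with $h\in C^1$, and $x_0\in\mathcal S$. Fix a locally Lipschitz, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. The barrier expression is
$$\psi(x,u):=L_fh(x)+L_gh(x)u+\alpha(h(x)).$$
Along a trajectory, $\psi_t:=\psi(x(t),\cdot)$ is an affine function of the input. By scalar comparison, the state stays in $\mathcal S$ as long as $\psi_t(u(t))\ge0$.

**Assumption II.1 (Admissible plants).** There are known $\mu,M>0$ such that, for all $x\in\mathcal S$:

1. $\max_{u\in U}\psi(x,u)\ge\mu$.
2. For all $u,v\in U$, the solution $x(s;x,u)$ exists on $[0,\delta]$, and $s\mapsto\psi(x(s;x,u),v)$ is $M$-Lipschitz there.

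The constants $\mu,M$ correspond to $m_{\rm act},M_\psi$ in [1]. Condition 2 is stronger than the one-sided bound for $v=u$ assumed there. It holds with $M=L_\psi V$ when each $\psi(\cdot,v)$ is $L_\psi$-Lipschitz and the speed is at most $V$, which is how [1] suggests obtaining the constant. Define
$$t_*:=\mu/M,\qquad \nu:=t_*/\delta,\qquad \kappa:=\nu/m.$$
If $\psi$ is known and $\nu>1$, the argument of [1, Sec. III] keeps every admissible plant safe forever.

### B. Model-Free Learners and Safe Lifetime

A *learner* knows $U,h,\alpha,\mu,M,\delta$, and the single affine function $\psi(x_0,\cdot)$. It chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and a random seed.

Our impossibility results also cover the larger class of *event-triggered learners*. These are measurable causal rules, possibly randomized, that see the whole past trajectory. They apply piecewise constant inputs whose switching times are at least $\delta$ apart.

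The normalized exit time and the *safe lifetime* are
$$\tau:=\frac{\inf\{t:h(x(t))<0\}}{t_*},\qquad \mathcal T(U,\nu):=\sup_{\text{learners}}\ \inf_{\text{admissible plants}}\mathbb E[\tau].$$
We suppress the dependence on the other known data. An almost-sure safety guarantee, as in [1], requires $\mathcal T=\infty$.

## III. Limits on Intersample Safety

The following assumption prevents a learner from accumulating unlimited clearance in our examples. Every linear $\alpha$ satisfies it.

**Assumption III.1.** There is an integer $A\ge1$ with $\alpha(r)\ge r/(At_*)$ for all $r\ge0$.

We first show that the dimension-free condition $\nu>1$ cannot be retained.

**Theorem III.2 (A linear rate is necessary).** Suppose Assumption III.1 holds, and fix any event-triggered learner.

(a) For any convex body $U$, if $\nu\le(m-4)/200$, some admissible plant has $\mathbb E[\tau]<\infty$.

(b) If $U$ is a box, $m\ge m_A$, and $\nu\le10^{-5}m$, some admissible plant has $\mathbb E[\tau]\le200(A+5)$.

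*Proof:* Appendix, item (ii).

To go beyond a linear rate, we use a random polytope of the kind introduced by Gluskin [16]. The next lemma is in the spirit of Szarek's results on operators on such spaces [17].

**Lemma III.3.** For $m\ge m_0$ and $\beta=C\sqrt{\log m/m}$, there are unit vectors $v_1,\dots,v_{m^3}$ spanning $\mathbb R^m$ such that:

(a) $|\langle v_i,v_l\rangle|\le\beta$ for $i\ne l$.

(b) For every symmetric matrix $D$ with $\operatorname{tr}D=0$ and $\|D\|\le1$, all but at most $2m^2$ indices $i$ satisfy $\max_l|\langle v_l,Dv_i\rangle|\le\beta$.

*Proof:* Appendix, item (iii).

Let $U_m:=\operatorname{conv}\{\pm v_i\}$.

**Theorem III.4 (Cubic limit).** Suppose Assumption III.1 holds, $m\ge m_0$, $U=U_m$, and $\kappa\le c\sqrt{m/\log m}$. For every event-triggered learner, there is an admissible plant with two states such that
$$\mathbb E[\tau]\le\exp\big(C_A(1+\kappa)^3\log m\big).$$
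In particular, this plant leaves the safe set almost surely.

*Proof:* Appendix, item (iv).

The exponent has a simple origin, if we ignore logarithms. The learner needs time of order $t_*/\kappa$ to inspect $m$ directions. In that time, the normalized input gain can fluctuate by $1/\kappa$ at every vertex. With probability about $e^{-\kappa^2}$, these fluctuations conceal the vertex that the learner needs. A violation follows after order $\kappa$ consecutive concealments.

## IV. Model-Free Safe-by-Design Learning

### A. Safe Control Sets from Sampled Data

Each hold yields one exact value of the barrier expression, at an unknown time.

**Lemma IV.1.** From $h(x_k)$ and $h(x_{k+1})$, the learner can compute a number $y_k$ that equals $\psi_t(u_k)$ for some $t\in[t_k,t_{k+1}]$.

*Proof:* Appendix, item (v).

Given a margin factor $\Gamma$ and an affine estimate $\ell$ of $\psi_t$, define
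$$\eta:=\Gamma M\delta,\qquad \mathcal C(\ell):=\{u\in U:\ell(u)\ge\eta\}.$$

An *$(L,\Gamma,p)$-estimator*, where $\Gamma\ge12L$, takes an affine $\ell$ with $\max_U\ell>\eta$. It applies $L$ inputs from $\mathcal C(\ell)$ and returns an affine $\ell'$. It must meet the following requirement on every admissible plant. Suppose that every sequence of $L$ inputs from $\mathcal C(\ell)$ keeps $x(t)\in\mathcal S$ and keeps $|\psi_t-\ell|\le\eta$ on $\mathcal C(\ell)$. Then, with probability at least $1-p$,
$$|\ell'-\psi_{\bar t}|\le\eta/6\quad\text{on }\mathcal C(\ell),\tag{1}$$
where $\bar t$ is the time at which the estimator finishes.

**Algorithm 1: Model-free safety layer**

1. Set $\ell\gets\psi(x_0,\cdot)$.
2. For $L$ updates, apply any inputs in $\mathcal C(\ell)$, such as samples of an RL policy truncated to this set.
3. Run the estimator for $L$ updates, set $\ell\gets\ell'$, and return to step 2.

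We call steps 2–3 an *epoch*. If $\max_U\ell\le\eta$ ever occurs, later inputs are arbitrary.

**Theorem IV.2 (Intersample safety).** Suppose Assumption II.1 holds, Algorithm 1 uses an $(L,\Gamma,p)$-estimator, and $\nu\ge5\Gamma$. Until (1) first fails, $x(t)\in\mathcal S$ and
$$\{u\in U:\psi_t(u)\ge2\eta\}\subseteq\mathcal C(\ell)\subseteq\{u\in U:\psi_t(u)\ge0\}.\tag{2}$$
Moreover, $\Pr(\tau<s)\le sp\nu/(2L)$ for every $s>0$.

*Proof:* Appendix, item (vi).

Thus $\mathcal C(\ell)$ replaces the safe control set of [1], with its margin $M\delta$ enlarged by a factor of at most $2\Gamma$.

### B. Model-Free Estimation

**Lemma IV.3.** The following estimators exist. Here $K$ is a large absolute constant, $T=\lceil Kd\log 2d\rceil$, and $R\ge1$ and $1\le\lambda\le\sqrt d$ are arbitrary integers.

| | Actuator set | $L$ | $\Gamma$ | $p$ |
|---|---|---|---|---|
| (a) | box | $2m$ | $24m$ | $0$ |
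| (b) | convex body | $\bar m$ | $12\bar m^{3/2}$ | $0$ |
| (c) | polytope with at most $N$ vertices | $2\bar mR$ | $96\bar mR$ | $2N^2e^{-R^3/4}$ |
| (d) | convex body | $2\lambda T$ | $2K^2\lambda T$ | $e^{-\lambda^3}$ |

Estimators (a) and (b) are deterministic.

*Proof:* Appendix, items (vii) and (viii).

Estimator (a) uses coordinate probes as in [8], with amplitudes fitted to the safe control set. Estimator (b) uses a volumetric spanner [18], [19]. Estimator (c) combines control variates [20] with robust estimation in each direction [21]. Estimator (d) combines the $\ell$-position of a convex body [22], exponential weights [23], and median amplification [24]. The proofs allow $\psi_t$ to react to the probes through the state.

## V. Safe Lifetime and Sampling Rate

**Theorem V.1 (Cubic law).** Under Assumption II.1, Algorithm 1 with a suitable estimator has the following guarantees.

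(a) The state never leaves $\mathcal S$ if $U$ is a box and $\nu\ge120m$, or if $U$ is any convex body and $\nu\ge60(2m+1)^{3/2}$.

(b) If $U$ is a polytope with at most $N$ vertices and $\kappa^3\ge C\log N$, then $\Pr(\tau<s)\le se^{-c\kappa^3}$ for all $s>0$.

(c) If $U$ is any convex body and $\kappa\ge C\log 2m$, then $\Pr(\tau<s)\le se^{-c(\kappa/\log 2m)^3}$ for all $s>0$.

If Assumption III.1 also holds, $m\ge m_0$, and $C(\log m)^{1/3}\le\kappa\le c\sqrt{m/\log m}$, then
$$c\,(\nu/m)^3\ \le\ \log\mathcal T(U_m,\nu)\ \le\ C_A\,(\nu/m)^3\log m.\tag{3}$$

*Proof:* Appendix, item (ix).

For the box actuators of [1], with $A$ fixed and $m$ large, the lifetime passes from a constant to infinity within a constant factor of $\nu=m$. For the worst convex body, a long mean lifetime $s$ requires, and is achieved by, a rate
$$\nu\approx m\cdot\min\{(\log s)^{1/3},\sqrt m\},$$
up to powers of $\log m$.

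## VI. Conclusion

The dimension-free sampling condition of [1] rests on knowledge of the barrier expression. Without that knowledge, hard intersample safety costs a factor of order $m$ in sampling rate for boxes, and nearly $m^{3/2}$ for the worst convex body. Between these rates, the worst-case lifetime follows a cubic law.

Gaps of $\log m$ in (3) and $\sqrt{\log m}$ in the worst-case threshold for permanent safety remain. Our hard plants never revisit a state, so the impossibility results concern a single uninterrupted run. Estimator (d) is not computationally efficient. We have also not extended the optimality theorem of [1] to our history-dependent safe control sets.

## References

[1] V. K. Sharma and S. Sivaranjani, "Safe reinforcement learning with hard constraints: Policy gradient methods with intersample guarantees," arXiv:2611.21987, 2026.

[2] A. D. Ames et al., "Control barrier functions: Theory and applications," *ECC*, 2019.

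[3] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] W. Suttle et al., "Sampling-based safe reinforcement learning for nonlinear dynamical systems," *AISTATS*, 2024.

[5] L. Niu, H. Zhang, and A. Clark, "Safety-critical control synthesis for unknown sampled-data systems via control barrier functions," arXiv:2109.13415, 2021.

[6] L. Lanza et al., "Sampled-data funnel control and its use for safe continual learning," *Syst. Control Lett.*, vol. 192, 2024.

[7] R. Ray, Y. Nakahira, and S. Kar, "Sample-optimal zero-violation safety for continuous control," arXiv:2403.06045, 2024.

[8] M. Ornik, A. Israel, and U. Topcu, "Control-oriented learning on the fly," arXiv:1709.04889, 2017.

[9] A. Capone, R. Cosner, A. Ames, and S. Hirche, "Learning safe control via on-the-fly bandit exploration," *ICML*, 2025.

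[10] A. Mesbah and C. K. Verginis, "Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning," arXiv:2612.28358, 2026.

[11] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[12] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *J. Syst. Sci. Complex.*, vol. 15, 2002.

[13] S. Heinrich, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, vol. 8, 1992.

[14] D. Krieg, "Randomized versus deterministic optimization for convex and symmetric input classes," arXiv:2611.37642, 2026.

[15] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[16] E. D. Gluskin, "Diameter of the Minkowski compactum is approximately equal to $n$," *Funct. Anal. Appl.*, vol. 15, 1981.

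[17] S. J. Szarek, "The finite dimensional basis problem with an appendix on nets of Grassmann manifolds," *Acta Math.*, vol. 151, 1983.

[18] E. Hazan and Z. Karnin, "Volumetric spanners: An efficient exploration basis for learning," *JMLR*, vol. 17, 2016.

[19] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," *NeurIPS*, 2023.

[20] E. Hazan and S. Kale, "Better algorithms for benign bandits," *JMLR*, vol. 12, 2011.

[21] R. Camilleri, K. Jamieson, and J. Katz-Samuels, "High-dimensional experimental design and kernel bandits," *ICML*, 2021.

[22] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[23] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[24] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

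[25] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[26] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[27] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

## Appendix: Proofs

### (i) The hard plants

An affine change of input lets us assume $0\in U$, and $U=[-1,1]^m$ in the case of a box. In items (i)–(iv), time is $s=t/t_*$.

Put $H=100(A+5)$. Let $a$ equal $1$ on $[0,100]\cup[H-100,H]$, equal $-2$ on $[106,H-106]$, and be linear in between. Call a block $b:[0,H]\to\mathbb R^m$ *valid* if:

- $b(0)=b(H)=0$ and $|b(s)|_U\le25$ for all $s$;
- $b$ is $\frac12$-Lipschitz in $|\cdot|_U$;
- $\max_{u\in U}\langle b(s),u\rangle\ge3$ for $s\in[100,H-100]$.

Extend $a$ periodically to $s\ge0$, concatenate an infinite sequence of valid blocks, and set $a=1$, $b=0$ for $s<0$. For the state $x=(\chi,s)$, take $h(x)=\chi$, $x_0=0$, and
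$$\dot\chi=-\alpha(\chi)+\mu\big(a(s)+\langle b(s),u\rangle\big),\qquad \dot s=1/t_*.$$
Then $\psi=\mu(a+\langle b,u\rangle)$ is $M$-Lipschitz in $t$, and its maximum over $U$ is at least $\mu$. The plant is therefore admissible. The initial information is always $\psi(x_0,\cdot)\equiv\mu$.

Call a block *hidden* in a run if $\langle b(s),u(s)\rangle\le1$ throughout it. Let $y=\chi/(\mu t_*)$. While $y\ge0$, Assumption III.1 gives
$$dy/ds\le a+\langle b,u\rangle-y/A.$$
Hence $y\le26A$ at all times. If $y$ stayed nonnegative during a hidden block, then at time $H-106$ of that block we would have
$$y\le26A+2\cdot106-(H-212)<0.$$
So a hidden block forces an exit.

*Random blocks.* Fix an integer $q\ge1$ and $\sigma>0$. Put $\Delta=100/q$ and $J=H/\Delta$. Let $z_1,\dots,z_{J-1}$ be independent $\mathcal N(0,\sigma^2I_m)$ vectors, and set $z_0=z_J=0$. The random block interpolates linearly between the values $b(j\Delta)=z_j$.

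**Lemma A.1.** Suppose that, for every event-triggered learner, seed, and history before a block, the random block is both valid and hidden with probability at least $p>0$. Then every such learner has an admissible plant with $\mathbb E[\tau]\le H/p$.

*Proof.* Draw the blocks independently from the law of the random block conditioned on validity. Given the seed and the earlier blocks, the next block is hidden with probability at least $p$. Thus $\Pr(\tau\ge kH)\le(1-p)^k$. The average of $\mathbb E[\tau]$ over these admissible plants is at most $H/p$, so one of them meets the bound. $\square$

*What the learner sees.* Fix the seed and the earlier history. Whenever an input $u$ is in force during $[j\Delta,(j+1)\Delta)$, reveal $\langle z_j,u\rangle$ and $\langle z_{j+1},u\rangle$. These numbers determine the trajectory until the next switch or the next multiple of $\Delta$. The run is thus determined by boundedly many adaptive linear queries to $z=(z_j)_j$.

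Let $\mathcal F$ be generated by all these queries and answers. Let $W_j$ be the span of the queries to $z_j$, and let $P_j$ be the orthogonal projection onto $W_j$. The dwell time gives
$$\dim W_j\le2\Delta\nu+2.\tag{4}$$
Each nonredundant query reveals one new coordinate of one $z_j$, in a direction determined by the past and orthogonal to the earlier queries to $z_j$. By induction, that coordinate is conditionally $\mathcal N(0,\sigma^2)$. Likewise, given $\mathcal F$, the vectors $P_jz_j$ are known, and the vectors $(I-P_j)z_j$ are independent with laws $\mathcal N(0,\sigma^2(I-P_j))$.

The block is hidden if
$$\langle z_j,u\rangle\le1\quad\text{for all }j\text{ and all }u\in U\cap W_j.\tag{5}$$

**Lemma A.2.** Let $w=(w_j)_{0<j<J}$ be $\mathcal F$-measurable, with $w_j\perp W_j$ and $\sum_j\|w_j\|^2\le Q$ for a constant $Q$. If a fixed Borel set $G$ has $\Pr(z\in G)\ge3/4$, then
$$\Pr(z-w\in G)\ge\tfrac14e^{-Q/(2\sigma^2)}.$$

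*Proof.* Shifting the conditional Gaussian law and then averaging gives
$$\Pr(z-w\in G)=\mathbb E\Big[\mathbf 1_G(z)\exp\Big(-\frac{\langle z,w\rangle}{\sigma^2}-\frac{\|w\|^2}{2\sigma^2}\Big)\Big].$$
Given $\mathcal F$, the variable $\langle z,w\rangle$ is symmetric. Hence $\{z\in G,\ \langle z,w\rangle\le0\}$ has probability at least $1/4$. Restrict the expectation to this event. $\square$

### (ii) Proof of Theorem III.2

Take $q=1$, so that $\dim W_j\le200\nu+2$.

(a) Here $\dim W_j\le m-2$. Starting from $u_0^*=0$, choose $w_j$ orthogonal to $W_j$ and to $u^*_{j-1}$, and choose $u_j^*\in U$, such that
$$|w_j|_U=\langle w_j,u_j^*\rangle=12.$$
Testing at $u_j^*$ and $u_{j+1}^*$ shows that, for $\theta\in[0,1]$ and $1\le j\le J-2$,
$$\max_{u\in U}\langle(1-\theta)w_j+\theta w_{j+1},u\rangle\ge12\max\{1-\theta,2\theta-1\}\ge4.$$
Let $G=\{z:\max_j|z_j|_U\le1\}$, and take $\sigma$ small enough that $\Pr(z\in G)\ge3/4$. If $z-w\in G$, the block is valid and (5) holds. Since $|\cdot|_U$ is a norm, $\|w\|$ is bounded in terms of $U$ and $A$. Lemmas A.2 and A.1 prove the claim.

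(b) Now $|\cdot|_U=\|\cdot\|_1$. Take $\sigma=10/m$. For distinct $j,j'\in\{1,\dots,J-1\}$, each of the following fails with probability at most $2e^{-cm}$:
$$7\le\|z_j\|_1\le9,\qquad|\langle z_{j'},\operatorname{sign}z_j\rangle|\le1,\qquad\|P_jz_j\|^2\le1/m.$$
The first follows from Gaussian concentration about the mean $10\sqrt{2/\pi}$. The variable in the second is $\mathcal N(0,100/m)$. For the third, $\|P_jz_j\|^2/\sigma^2$ is stochastically dominated by a chi-squared variable with $\lfloor m/400\rfloor$ degrees of freedom, and the threshold is $m/100$.

For $m\ge m_A$, all these bounds hold together with probability at least $1/2$. Between two interior interpolation points, test $b(s)$ against the sign vector of the nearer $z_j$. This gives $\|b(s)\|_1\ge(7-1)/2=3$, so the block is valid. For $u\in U\cap W_j$, we have $\langle z_j,u\rangle\le\sqrt m\|P_jz_j\|\le1$, so the block is hidden. Apply Lemma A.1 with $p=1/2$. $\square$

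### (iii) Proof of Lemma III.3

Draw $N=m^3$ independent uniform unit vectors. Let $v$ be uniform on the sphere, $\|x\|\le1$, and $D$ as in (b). Both $\langle x,v\rangle$ and $\langle v,Dv\rangle$ have mean zero and are $2$-Lipschitz in $v$. By concentration on the sphere [25], each exceeds $\beta/2$ in absolute value with probability at most $2e^{-cm\beta^2}$. This is at most $N^{-3}$ when the constant in $\beta$ is large. Thus (a) fails with probability at most $1/N$.

The matrices in (b) have a $\beta/2$-net in operator norm of size at most $(1+4/\beta)^{m^2}\le m^{m^2}$. Fix $D$ in this net. Form a graph on the indices, with loops allowed, by joining $i$ and $l$ when $|\langle v_l,Dv_i\rangle|>\beta/2$.

Suppose at least $2m^2$ indices meet an edge or a loop. Properly two-color a spanning forest of the graph. One color class contains a set $I$ of $m^2$ such indices. Every $i\in I$ then has a loop or a neighbor outside $I$.

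For a fixed set $I$, condition on $(v_l)_{l\notin I}$. The events that $i\in I$ has a loop or a neighbor outside $I$ are then independent, each with probability at most $N^{-2}$. A union bound over $D$ and $I$ gives failure probability at most
$$m^{m^2}N^{m^2}N^{-2m^2}=m^{-2m^2}.$$
Passing from the net to an arbitrary $D$ costs $\beta/2$. The vectors span $\mathbb R^m$ almost surely, so all the required properties hold with positive probability. $\square$

### (iv) Proof of Theorem III.4

Take $q=\lceil800\kappa\rceil$. By (4), $\dim W_j\le m/2$. The hypotheses on $m$ and $\kappa$ ensure
$$7\beta\le\frac1{10q},\qquad 4qm^2<m^3.$$
Define the $\mathcal F$-measurable matrices
$$D_j:=\frac{m}{m-\dim W_j}(I-P_j)-I.$$
They are symmetric and traceless, and $\|D_j\|\le1$.

For $k=1,\dots,A+4$, let $\Lambda_k(s)=\max\{0,1-|s/100-k|\}$. These tent functions sum to at most one, and to exactly one on $[100,H-100]$. Each is positive at fewer than $2q$ of the points $j\Delta$. By Lemma III.3(b), there is an index $i_k$ with $|D_jv_{i_k}|_U\le\beta$ whenever $\Lambda_k(j\Delta)>0$. Put
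$$\bar b(s):=7\sum_k\Lambda_k(s)v_{i_k},\qquad w_j:=(I+D_j)\bar b(j\Delta).$$
Then
$$w_j\perp W_j,\qquad\|w_j\|\le14,\qquad|w_j-\bar b(j\Delta)|_U\le7\beta.$$

In the norm $|\cdot|_U$, the function $\bar b$ is bounded by $7$ and is $0.14$-Lipschitz. On $[100,H-100]$, test it against the vector $v_{i_k}$ with the largest weight. Lemma III.3(a) gives $\max_{u\in U}\langle\bar b(s),u\rangle\ge3.5(1-\beta)$. This also holds when consecutive indices $i_k$ coincide.

Let $G=\{z:\max_j|z_j|_U\le1/(10q)\}$, and suppose $z-w\in G$. The difference $b-\bar b$ is linear between the points $j\Delta$, where its norm is at most $1/(5q)$. It is therefore bounded by $0.2$ and is $0.004$-Lipschitz. Since $\beta\le1/70$, the block is valid. For $u\in U\cap W_j$, we have $\langle z_j,u\rangle=\langle z_j-w_j,u\rangle\le1$, so the block is hidden.

Choose $\sigma^{-2}=200q^2\log(8Jm^3)$, which does not depend on the learner. A Gaussian union bound gives
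$$\Pr(z\notin G)\le2Jm^3e^{-1/(200q^2\sigma^2)}=\tfrac14.$$
Apply Lemma A.2 with $Q=196J$ and $J=(A+5)q$. The block is valid and hidden with probability at least $\frac14\exp(-C_Aq^3\log m)$. Lemma A.1 completes the proof. $\square$

### (v) Proof of Lemma IV.1

For $y\in\mathbb R$, let $\chi_y$ solve $\dot\chi=y-\alpha(\chi)$ with $\chi(0)=h(x_k)$. It exists for all positive times because $\chi\alpha(\chi)\ge0$. The map $y\mapsto\chi_y(\delta)$ is continuous and strictly increasing.

Let $[y^-,y^+]$ be the range of $\psi_t(u_k)$ during the hold. Comparison gives $\chi_{y^-}(\delta)\le h(x_{k+1})\le\chi_{y^+}(\delta)$. So the equation $\chi_y(\delta)=h(x_{k+1})$ has a unique solution $y_k$, and it lies in this range. $\square$

### (vi) Proof of Theorem IV.2

Suppose that an epoch starts at time $t'$ with $x(t')\in\mathcal S$ and
$$|\ell-\psi_{t'}|\le\eta/6\quad\text{on }\{u\in U:\psi_{t'}(u)\ge2\eta\}.\tag{6}$$
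This holds initially. Choose $u^\circ\in U$ with $\psi_{t'}(u^\circ)\ge\mu\ge5\eta$. Then $\ell(u^\circ)>\eta$.

If $u\in U$ and $\psi_{t'}(u)\ge-\eta$, then (6) applies at $u^\circ$ and at $(u+u^\circ)/2$. Affine extrapolation gives $|\ell(u)-\psi_{t'}(u)|\le\eta/2$.

Every $u\in\mathcal C(\ell)$ satisfies $\psi_{t'}(u)\ge-\eta$. Otherwise, the segment from $u$ to $u^\circ$ would contain a point with $\psi_{t'}=-\eta$ and $\ell\ge\eta$, contradicting the last bound. Hence $\psi_{t'}\ge\eta/2$ on $\mathcal C(\ell)$.

As long as each hold starts in $\mathcal S$, Assumption II.1 gives, within the epoch,
$$|\psi_t-\psi_{t'}|\le2LM\delta\le\eta/6\quad\text{on }U.$$
Induction over the holds shows that any inputs from $\mathcal C(\ell)$ keep the state safe throughout the epoch. They also keep $\psi_t\ge\eta/3$ and $|\psi_t-\ell|\le2\eta/3$ on $\mathcal C(\ell)$. Further, $\psi_t(u)\ge2\eta$ implies $\ell(u)\ge2\eta-\eta/6-\eta/2>\eta$. This proves (2) and the hypothesis of the estimator.

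If (1) holds, the first inclusion in (2) gives (6) for the next epoch. At most $s\nu/(2L)$ epochs finish before time $st_*$. A union bound over the first epoch in which (1) fails proves the probability bound. $\square$

### (vii) Proof of Lemma IV.3(a)–(c)

Write $\epsilon=M\delta$ and $\mathcal C=\mathcal C(\ell)$, which is a convex body. The word *reading* refers to the number in Lemma IV.1.

(a) Let $u^*$ be a vertex of the box that maximizes $\ell$. Let $u^{(i)}\ne u^*$ be the farthest point of $\mathcal C$ on the $i$th edge from $u^*$. Resetting a coordinate to its value at $u^*$ cannot decrease $\ell$. Therefore each $u\in\mathcal C$ has the form
$$u=u^*+\sum_i\theta_i(u^{(i)}-u^*),\qquad\theta_i\in[0,1],$$
with $\theta_i$ affine in $u$. The partial sums $w_i=u^*+\sum_{l\le i}\theta_l(u^{(l)}-u^*)$ lie in $U$.

Apply $u^*,u^{(1)},\dots,u^*,u^{(m)}$. Denote the readings of the $i$th pair by $y_i^*,y_i$, and the instant between its two holds by $s_i$. Set
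$$\ell'(u)=y_1^*+\sum_i\theta_i(y_i-y_i^*).$$
This is within $(2m+1)\epsilon$ of
$$\psi_{s_1}(w_0)+\sum_{i=1}^m\big[\psi_{s_i}(w_i)-\psi_{s_i}(w_{i-1})\big]=\psi_{s_m}(u)+\sum_{i=1}^{m-1}\big[\psi_{s_i}(w_i)-\psi_{s_{i+1}}(w_i)\big].$$
The right side is within $(2m-1)\epsilon$ of $\psi_{\bar t}(u)$. The total error is at most $4m\epsilon=\eta/6$.

(b) We use the determinant exchange argument of [19]. Choose $u^{(1)},\dots,u^{(\bar m)}\in\mathcal C$ to maximize $\det\Sigma$, where $\Sigma=\sum_i\zeta_i\zeta_i^\top$ and $\zeta_i=(1,u^{(i)})$. For $u\in\mathcal C$, put
$$\zeta=(1,u),\qquad r=\zeta^\top\Sigma^{-1}\zeta,\qquad c_i(u)=\zeta_i^\top\Sigma^{-1}\zeta.$$
Replacing $\zeta_i$ by $\zeta$ multiplies the determinant by
$$(1-\zeta_i^\top\Sigma^{-1}\zeta_i)(1+r)+c_i(u)^2\le1.$$
Summing over $i$ gives $m(1+r)+r\le2m+1$. Hence
$$\sum_ic_i(u)\zeta_i=(1,u),\qquad\sum_ic_i(u)^2=r\le1.\tag{7}$$
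Apply the points in order and set $\ell'(u)=\sum_ic_i(u)y_i$. Each reading is within $\bar m\epsilon$ of $\psi_{\bar t}(u^{(i)})$. By (7), the error is at most $\bar m^{3/2}\epsilon\le\eta/6$.

(c) Use the same points for $R$ rounds. In each round, first apply them in order and call the readings $y_i^0$. Then apply $\bar m$ points $u^{(I)}$ with independent uniform indices $I$.

At a random hold $k$, let $y_i^0+r_{k,i}$ be the reading that $u^{(i)}$ would produce. It is determined by the past, and
$$|r_{k,i}|\le2\bar m\epsilon,\qquad|y_i^0+r_{k,i}-\psi_{t_k}(u^{(i)})|\le\epsilon.$$
Each vertex of $\mathcal C$ is a vertex of $U$ or the crossing of an edge with $\{\ell=\eta\}$, so there are at most $N^2$ of them. For a vertex $v$, put $c_i=c_i(v)$ and $c_i'=c_i\mathbf 1\{|c_i|\le1/R\}$. By (7), $\sum_i|c_i-c_i'|\le R$. Form the observable quantity
$$X_k(v):=\sum_ic_iy_i^0+\bar m\,c_I'r_{k,I}.$$
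Its conditional mean is within $\sqrt{\bar m}\,\epsilon+2\bar mR\epsilon\le2L\epsilon$ of $\psi_{t_k}(v)$, and hence within $3L\epsilon$ of $\psi_{\bar t}(v)$.

The $\bar mR$ centered terms are bounded by $B=4\bar m^2\epsilon/R$. Their conditional variances sum to at most $V=4\bar m^4R\epsilon^2$. Freedman's inequality [26] bounds the probability that their sum exceeds $x$ in absolute value by
$$2\exp\Big(-\frac{x^2}{2(V+Bx/3)}\Big).$$
For $x=\bar mR\cdot L\epsilon=2\bar m^2R^2\epsilon$, this is at most $2e^{-R^3/4}$.

Thus, with probability at least $1-2N^2e^{-R^3/4}$, every average $\bar X(v)$ is within $4L\epsilon$ of $\psi_{\bar t}(v)$. Choose an affine $\ell'$ that minimizes $\max_v|\ell'(v)-\bar X(v)|$. Its error is at most $8L\epsilon=\eta/6$ at the vertices, and therefore on $\mathcal C$. $\square$

### (viii) Proof of Lemma IV.3(d)

In this proof, the constants $C$ do not depend on $K$.

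*Step 1: Coordinates.* Let $\|\cdot\|_B$ be the norm on $\mathbb R^d$ with unit ball $B=\operatorname{conv}\{\pm(1,u):u\in\mathcal C\}$. Identify affine functions with vectors. The dual norm is then $\|\phi\|_*=\max_{\mathcal C}|\phi|$.

Let $\gamma$ be a standard Gaussian vector. The theorem of Lewis, Figiel–Tomczak-Jaegermann, and Pisier [22, Chs. 2–3] states that every norm on $\mathbb R^d$ has linear coordinates in which
$$\mathbb E\|\gamma\|_B=1,\qquad\Lambda:=\mathbb E\|\gamma\|_*\le Cd\log 2d.$$
We use these coordinates and their dual coordinates. From $\mathbb E|\langle\gamma,x\rangle|=\sqrt{2/\pi}\|x\|$ and duality,
$$\|x\|\le\sqrt2\|x\|_*,\qquad\|x\|_B\le\sqrt2\|x\|,\qquad\|x\|_*\le\sqrt2\Lambda\|x\|.$$
The Gaussian Poincaré inequality, Cauchy–Schwarz, and Gaussian concentration [27] now give, for $\theta\ge0$,
$$\mathbb E\big[\|\gamma\|_B\|\gamma\|_*\big]\le3\Lambda,\qquad\mathbb Ee^{\theta\|\gamma\|_*/\Lambda}\le e^{\theta+\theta^2}.\tag{8}$$

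*Step 2: Safe Gaussian queries.* For query $k$, draw a fresh $\gamma_k$ and write
$$\gamma_k=\|\gamma_k\|_B\big[\theta(1,u)-(1-\theta)(1,u')\big],\qquad u,u'\in\mathcal C,\quad\theta\in[0,1].$$
Apply $u$ and then $u'$. Subtract $\ell(u)$ and $\ell(u')$ from the two readings, combine them with the same coefficients, and divide by $2\epsilon$. The result is
$$Y_k=\langle\gamma_k,b_k\rangle+\xi_k,\qquad|\xi_k|\le\|\gamma_k\|_B,$$
where $b_k=(\psi_t-\ell)/(2\epsilon)$ at the start of the query. The vector $b_k$ is determined before $\gamma_k$ is drawn. With $\rho:=\Gamma/2=K^2\lambda T$,
$$\|b_k\|_*\le\rho,\qquad\|b_{k+1}-b_k\|_*\le1.\tag{9}$$
We run $\lambda$ rounds of $T$ queries. It suffices to estimate $b_{\rm end}=(\psi_{\bar t}-\ell)/(2\epsilon)$ within $\rho/6$. Steps 3–5 treat one round, conditionally on the earlier rounds. We write $\mathbb E_k$ for conditional expectation before query $k$.

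*Step 3: A cover of the paths.* Let $\mathcal P$ be the set of sequences $(b_k)_{k\le T}$ satisfying (9). Summation by parts gives
$$\mathbb E\sup_{b\in\mathcal P}\sum_k\langle\gamma_k,b_k-b_1\rangle\le\sum_{k=2}^T\mathbb E\Big\|\sum_{l\ge k}\gamma_l\Big\|_B\le T^{3/2}.$$
Sudakov's inequality [25] covers a set of Gaussian width $w$ by $\exp(Cw^2/r^2)$ Euclidean balls of radius $r$. Apply it to the sequences $(b_k-b_1)_k$ with $r=\sqrt KT$. Cover the choices of $b_1$ by $(3\rho)^d$ unit balls of $\|\cdot\|_*$.

Combining the covers and moving their centers into $\mathcal P$ gives a net $\Omega\subset\mathcal P$ of Euclidean radius $4\sqrt KT$. Since $\lambda\le\sqrt d$,
$$\log|\Omega|\le CT/K+d\log(3\rho)\le CT/\sqrt K.$$

*Step 4: Causal prediction.* Put $\vartheta=K\sqrt T$. For $\omega\in\Omega$, define
$$r_k(\omega)=Y_k-\langle\gamma_k,\omega_k\rangle,\qquad e_k(\omega)=\min\{1,|r_k(\omega)|/\vartheta\}.$$
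Use probability weights $w_k(\omega)\propto\exp(-\sum_{l<k}e_l(\omega))$, and set $\hat e_k=\sum_\omega w_k(\omega)e_k(\omega)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, query $k$ multiplies the total unnormalized weight by at most $e^{-\hat e_k/2}$. Hence
$$\sum_k\hat e_k\le2\min_\omega\sum_ke_k(\omega)+2\log|\Omega|.$$

For adapted $X_k\in[0,1]$, both $\exp\sum(X_k-2\mathbb E_kX_k)$ and $\exp\sum(\frac12\mathbb E_kX_k-X_k)$ are supermartingales. So, outside an event of probability $2e^{-9d}$,
$$\sum_ke_k(\omega)\le2\sum_k\mathbb E_ke_k(\omega)+\log|\Omega|+9d\quad\text{for all }\omega\in\Omega,$$
$$\sum_k\mathbb E_k\hat e_k\le2\sum_k\hat e_k+18d.$$
For each fixed $\omega$, we have $\mathbb E_ke_k(\omega)\le(\|b_k-\omega_k\|+1)/\vartheta$. At the net point nearest to the realized path, these bounds sum to at most $5T/\sqrt K$.

Let $\pi_k(\omega)$ be the conditional probability that $|\langle\gamma_k,b_k-\omega_k\rangle|>\vartheta$. Then $\pi_k(\omega)\le\mathbb E_ke_k(\omega)+1/\vartheta$. Outside the same exceptional event, the preceding inequalities give
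$$\frac1T\sum_k\sum_\omega w_k(\omega)\pi_k(\omega)\le\frac C{\sqrt K}.\tag{10}$$

*Step 5: Correction of the prediction.* Let $\operatorname{clip}$ denote projection onto $[-\vartheta,\vartheta]$. Define
$$\phi_k=\sum_\omega w_k(\omega)\operatorname{clip}r_k(\omega),\qquad\hat b=\frac1T\sum_k\Big(\sum_\omega w_k(\omega)\omega_k+\phi_k\gamma_k\Big).$$
Gaussian integration by parts gives
$$\mathbb E_k\big[\gamma_k\operatorname{clip}\langle\gamma_k,b_k-\omega_k\rangle\big]=(1-\pi_k(\omega))(b_k-\omega_k).$$
Clipping is $1$-Lipschitz. By (8), including $\xi_k$ therefore changes this mean by at most $3\Lambda$ in $\|\cdot\|_*$. Put $Z=\sum_k(\phi_k\gamma_k-\mathbb E_k[\phi_k\gamma_k])$. Since $\|b_k-\omega_k\|_*\le2\rho$, inequality (10) yields
$$\Big\|\hat b-\frac1T\sum_kb_k\Big\|_*\le\frac{C\rho}{\sqrt K}+3\Lambda+\frac{\|Z\|_*}T.\tag{11}$$

To bound $Z$, let $F$ be convex and $X=\phi_k\gamma_k$. Let $X'$ be a conditionally independent copy of $X$, and let $\varsigma$ be an independent random sign. Then
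$$\mathbb E_kF(X-\mathbb E_kX)\le\mathbb E_kF(\varsigma(X-X'))\le\mathbb E_kF(2\varsigma X)\le\mathbb EF(2\vartheta\gamma).$$
The last step uses $|\phi_k|\le\vartheta$ and the fact that $a\mapsto F(ax)+F(-ax)$ is nondecreasing for $a\ge0$.

Replacing the terms of $Z$ from last to first gives $\mathbb EF(Z)\le\mathbb EF(2KT\gamma)$. By (8) with $\theta=3\lambda$ and Markov's inequality,
$$\Pr\big(\|Z\|_*/T>14K\lambda\Lambda\big)\le e^{-9\lambda^2}.$$
Every $b_k$ is within $\lambda T$ of $b_{\rm end}$, and $K\Lambda\le CT$. Thus (11) gives
$$\|\hat b-b_{\rm end}\|_*\le C\rho/\sqrt K+C\lambda T\le\rho/18$$
when $K$ is large. Call the round *good* if both (10) and the bound on $Z$ hold. Since $\lambda^2\le d$, a round is good with conditional probability at least $1-3e^{-9\lambda^2}$.

*Step 6: Amplification.* At least half of the rounds fail to be good with probability at most
$$2^\lambda\big(3e^{-9\lambda^2}\big)^{\lambda/2}\le e^{-\lambda^3}.$$
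Select a round estimate $\hat b$ that is within $\rho/9$ of more than half of the round estimates, or any estimate if there is none. When most rounds are good, such an estimate exists, and it is within $\rho/9+\rho/18=\rho/6$ of $b_{\rm end}$. Then $\ell'=\ell+2\epsilon\hat b$ satisfies (1). $\square$

### (ix) Proof of Theorem V.1

Part (a) follows from Theorem IV.2 and Lemma IV.3(a),(b).

For (b), use Lemma IV.3(c) with $R=\lfloor\nu/(480\bar m)\rfloor\ge c\kappa$. Then $\nu\ge5\Gamma$ and $\nu/(2L)\le240$. Hence $\Pr(\tau<s)\le480sN^2e^{-R^3/4}$. The hypothesis $\kappa^3\ge C\log N$ absorbs the prefactor.

For (c), put $\lambda=\lfloor\nu/(10K^2T)\rfloor\ge c\kappa/\log 2m$. If $\lambda>\sqrt d$, then $\nu\ge10K^3d^{3/2}$ and part (a) applies. Otherwise, Lemma IV.3(d) and Theorem IV.2 give $\Pr(\tau<s)\le5K^2se^{-\lambda^3}$. The hypothesis on $\kappa$ again absorbs the prefactor.

Finally, a bound $\Pr(\tau<s)\le sp$ for all $s>0$ implies $\mathbb E[\tau]\ge1/(2p)$. Part (b) with $N=2m^3$ therefore gives the left inequality in (3). Theorem III.4 gives the right inequality. $\square$
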